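# Truncated Total Variation Denoising: Exponential Worst-Case Sensitivity of FGP and Counterexamples for Nested FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The total variation (TV) proximal map is commonly replaced by $N$ iterations, started from zero, of dual gradient projection (GP) or of its fast version (FGP). We determine the worst-case sensitivity of these truncated denoisers to their input. For the unconstrained problem, large $N$, and images with at least $4N$ rows and two columns, the Lipschitz constant is $\Theta(\sqrt N)$ for GP and $e^{\Theta(N)}$ for FGP. This holds for both the isotropic and the anisotropic TV. We then consider unconstrained deblurring by FISTA with either denoiser as its inner loop. Its iterates converge on all problems with an injective linear operator if and only if $N=1$. For every $N\ge2$ there is a four-pixel problem on which they fail to converge from almost every starting point. The operators in our deblurring counterexamples are general matrices, not convolutions.

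## 1 Introduction

This paper concerns the TV-based deblurring problem

$$\min_{x\in C}\ \|\mathcal A x-b\|^2+2\lambda\,\mathrm{TV}(x),\tag{1.1}$$

where $\mathcal A$ is linear, $C$ is a nonempty closed convex set and $\lambda>0$. When $\mathcal A=I$, the map from $b$ to the solution is the exact denoiser. It is a proximal map, and is therefore monotone and nonexpansive.

Beck and Teboulle [3] solve (1.1) by calling a denoiser in each iteration of FISTA [2]. Their denoiser consists of $N$ steps, started from zero, of Chambolle's dual method GP [6] or of its acceleration FGP. They report an experiment in which this nested scheme diverges for $N=5$ and behaves better as $N$ grows [3, Example 5.1]. This led them to the monotone method MFISTA.

For fixed $N$, the inner loop is a fixed nonlinear map of the input image. *Does this map inherit any of the stability of the exact denoiser? And is there a value of $N$ beyond which the outer loop is sure to converge?*

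The theory of inexact proximal methods [16, 19] does not answer these questions, since its convergence results require vanishing errors. Convergence with a fixed inner loop is known for warm-started variants [5, 11], which are different algorithms. For $N=1$, the denoiser is itself a proximal map [7]. For longer unrolled schemes, upper bounds on Lipschitz constants appear in [9] and numerical estimates in [12]. Growth of the derivatives of unrolled methods is studied in [4, 17].

The closest result is due to Attia and Koren [1]. They proved that Nesterov's method can amplify a perturbation exponentially, on a smooth convex function built piece by piece along the trajectory. For unconstrained quadratics the amplification is only polynomial [1, 8]. In TV denoising there is no function to build. The dual objective is quadratic, its Hessian and feasible set are fixed by the pixel grid, and only the image can be chosen.

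### Contributions

We first show that an image alone suffices to produce exponential growth. For large $N$, no constraints, and any grid with at least $4N$ rows and two columns, the FGP denoiser has Lipschitz constant $e^{\Theta(N)}$ and violates monotonicity by an exponential factor. On the same grids the constant of GP is $\Theta(\sqrt N)$.

Second, we show that no fixed $N\ge2$ guarantees convergence of the nested FISTA scheme, with either inner method. Finally, for large $N$, even ISTA with an FGP inner loop can cycle, for an operator $\mathcal A$ exponentially close to the identity.

### Outline of the paper

Section 2 defines the truncated denoisers. Section 3 estimates their Lipschitz constants, and Section 4 treats deblurring. The image used in the exponential lower bound is constructed in the appendix.

**Notations** We write $\mathbb E=\mathbb R^{m\times n}$. Norms are Euclidean unless marked otherwise, $P_C$ is the projection onto $C$, and $\delta_i$ is the $i$th unit sequence. We set $t_1=1$, $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$, and

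$$\beta_0=0,\qquad \beta_k=(t_k-1)/t_{k+1}\quad(k\ge1).$$

Then $\beta_1=0$ and $0<\beta_k<1$ for $k\ge2$. Since $t_{k+1}-t_k\to1/2$, we also have $k(1-\beta_k)\to3$.

## 2 The Truncated Total Variation Denoisers

Let $\mathcal L^Tx=(p,q)$, where $p_{ij}=x_{ij}-x_{i+1,j}$ and $q_{ij}=x_{ij}-x_{i,j+1}$. Its adjoint $\mathcal L$ satisfies $\|\mathcal L\|^2\le8$ [3]. For the isotropic TV, $\mathcal P$ is the set of pairs with $p_{ij}^2+q_{ij}^2\le1$, missing boundary entries being read as zero. For the anisotropic TV, it is the set of pairs with all entries in $[-1,1]$. All our results hold for both choices.

> **The FGP denoiser $D_N(b;\lambda)$**
>
> **Step 0.** Take $u_{-1}=u_0=0$.
>
> **Step k.** ($k=1,\dots,N$) Compute
> $$r_k=u_{k-1}+\beta_{k-1}(u_{k-1}-u_{k-2}),$$
> $$\tilde u_k=r_k+\tfrac1{8\lambda}\mathcal L^TP_C(b-\lambda\mathcal Lr_k),\qquad u_k=P_{\mathcal P}(\tilde u_k).$$
>
> **Output** $D_N(b;\lambda)=P_C(b-\lambda\mathcal Lu_N)$.

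The GP denoiser is obtained by replacing every $\beta_k$ with $0$. When $C=\mathbb E$ we have $D_N(\lambda b;\lambda)=\lambda D_N(b;1)$. In all lower bounds we therefore take $\lambda=1$ and write $D_N(b)$. Two further observations will be used.

*Row-constant images.* Suppose that $C=\mathbb E$ and $b_{ij}=b_i$. Then $q_k=0$, and $p_k$ depends only on the row index. Let $(\partial p)_i=p_i-p_{i-1}$, so that $(\partial^Tx)_i=x_i-x_{i+1}$. With $H_0=\partial^T\partial/8$ and $f=\partial^Tb/8$, the method becomes

$$\tilde p_k=(I-H_0)r_k+f,\qquad p_k=P_{[-1,1]}(\tilde p_k),\qquad D_N(b)=b-\partial p_N.\tag{2.1}$$

*Locality.* When $C=\mathbb E$, row $i$ of $D_N(b)$ depends only on rows $i-N,\dots,i+N$ of $b$. We may therefore work on the strip $\mathbb Z\times\{1,\dots,n\}$, where $H_0$ has the Fourier symbol $\frac12\sin^2(\omega/2)$. If $m\ge4N$ and the rows are numbered from the center, the output in rows $|i|\le N-2$ is the same on the grid as on the strip.

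## 3 Sensitivity of the Denoising Methods

### 3.1 Preliminaries: The Scalar Recursion

Where the projections are inactive, the method is governed by

$$y_{k+1}=(1-h)\big(y_k+\beta_k(y_k-y_{k-1})\big),\qquad h\in[0,1].\tag{3.1}$$

Let $R_k(h)$ be the solution with $R_{-1}=R_0=1$. Let $G_{k,l}(h)$, $k\ge l$, be the solution with $G_{l-1,l}=0$ and $G_{l,l}=1$. Both are polynomials in $h$.

**Lemma 3.1.** *For both GP and FGP, $|R_k(h)|\le(1-h)^{k/2}$ and $\sqrt h\,|G_{k,l}(h)|\le1$.*

**Proof:** Put $E_k=hy_k^2+(1-h)(y_k-y_{k-1})^2$. Expanding the squares gives

$$E_{k+1}=(1-h)\big[hy_k^2+(1-h)\beta_k^2(y_k-y_{k-1})^2\big]\le(1-h)E_k.$$

For $R$ we have $E_0=h$, and for $G$ we have $E_l=1$. The case $h=0$ is trivial. □

**Proposition 3.1.** *For all $m,n,N,\lambda$ and $C$, the Lipschitz constant of $D_N$ is at most $1+\sqrt N$ for GP and at most $3^N$ for FGP.*

**Proof:** Let $\Delta$ denote the difference between two runs. Multiply the dual variables by $\sqrt8\lambda$ and put $B=\mathcal L/\sqrt8$. Then $\tilde u=r+B^Tx$ with $x=P_C(b-Br)$ and $\|B\|\le1$. Firm nonexpansiveness of $P_C$ gives $\|\Delta x\|^2\le\langle\Delta x,\Delta b-B\Delta r\rangle$. Hence

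$$\|\Delta u_k\|^2\le\|\Delta r_k+B^T\Delta x\|^2\le\|\Delta r_k\|^2+2\langle\Delta x,\Delta b\rangle-\|\Delta x\|^2\le\|\Delta r_k\|^2+\|\Delta b\|^2.$$

Let $a_k=\|\Delta u_k\|/\|\Delta b\|$. The output ratio is at most $1+a_N$. For GP we get $a_N\le\sqrt N$. For FGP we get $a_k\le2a_{k-1}+a_{k-2}+1$, and so $1+a_N\le3^N$. □

### 3.2 The Gradient Projection Method

**Theorem 3.1.** *Let $C=\mathbb E$, let $N$ be sufficiently large, and let $m\ge4N$. The Lipschitz constant of the GP denoiser is at least $\sqrt N/50$.*

**Proof:** Use (2.1) with $f_i=\frac1{2N}+a(-1)^i$, where $2a(1-2^{-N})=\frac12+\frac1{4N}$. Until a projection acts,

$$\tilde p_k(i)=\tfrac k{2N}+2a(1-2^{-k})(-1)^i.$$

These values lie in $(-1,1)$, except when $k=N$ and $i$ is even, where they exceed $1$.

Let $\ell=\lfloor\sqrt N/6\rfloor$ and $z_i=\max\{\ell-|i|,0\}$. Perturb $b$ in the direction $v=\partial z$, for which $|v_i|\le1$ and $\|v\|^2=2\ell$. The derivative of $\tilde p_N$ is $z-(I-H_0)^Nz$. The entries of $(I-H_0)^N$ are at most

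$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-N\omega^2/(2\pi^2)}\,d\omega\le\sqrt{\frac\pi{2N}},$$

and $\|z\|_1=\ell^2$. So this derivative is at least $\ell/4$ for $|i|\le\ell/2$.

The last projection annihilates it at even $i$. Thus the derivative of $D_N$ has modulus at least $\ell/4-1$ at each odd $i$ with $|i|\le\ell/2$. Its norm is therefore at least $(1-o(1))\ell\|v\|/8$. □

### 3.3 The Fast Gradient Projection Method

**Theorem 3.2.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $C=\mathbb E$, $N\ge N_0$, $m\ge4N$ and $n\ge2$. Then there are images $b\ne b'$ for which the FGP denoiser satisfies*

$$\langle D_N(b')-D_N(b),\,b'-b\rangle\le-e^{cN}\|b'-b\|^2.\tag{3.2}$$

*In particular, its Lipschitz constant lies between $e^{cN}$ and $3^N$.*

The mechanism is as follows. An active projection resets one dual coordinate of a perturbation, and the momentum step turns this reset into a velocity. Part of that velocity is a circulation around the cells of the grid. This part lies in $\ker\mathcal L$, meets no restoring force, and grows linearly until a nearby coordinate is reset.

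Alternating such kicks with free drift is also the idea of [1]. The difficulty here is to find one image that triggers order $N$ resets in succession. The next lemma, proved in the appendix, provides it.

**Lemma 3.2.** *There is an absolute integer $d\ge15$ such that, for every integer $T\ge1$, there is $\eta>0$ for which the following holds for all large $N$. There are $M\ge\eta N$ sites and times*

$$N/3\ge i_1>\dots>i_M\ge-N/3,\qquad N/2\le k_1<\dots<k_M=N,$$

*with $i_{j-1}-i_j=d$ and $k_j-k_{j-1}\ge T$. For every small $\zeta>0$ there is $b\in\mathbb R^{\mathbb Z}$ whose FGP iterates (2.1) satisfy $\tilde p_{k_j}(i_j)=1+\zeta$ for all $j$, and $|\tilde p_k(i)|<1$ for all other $(k,i)$ with $k\le N$.*

**Proof of Theorem 3.2:** Put $c_0=6^{-d-1}/20$ and apply Lemma 3.2 with $T\ge28/c_0^2$. Regard $b$ as a row-constant image.

*Step 1: Linearization.* All projections are differentiable along this run. Their derivative is the identity, except in row $i_j$ at step $k_j$. There it annihilates the $p$-entries and multiplies the $q$-entries by $1$ (anisotropic case) or by $1/(1+\zeta)$ (isotropic case). We compute the derivative $J$ of $D_N$ in the limit $\zeta\to0$, which is the same in both cases.

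Let $\varphi\in\mathbb R^n$ be a unit eigenvector of the Laplacian of the $n$-vertex path, for the eigenvalue $\nu=2+2\cos(\pi/n)\in[2,4)$. Let $\chi_j=(\varphi_j-\varphi_{j+1})/\sqrt\nu$. The linearized method preserves images of the form $x\otimes\varphi$ and dual pairs of the form $(p\otimes\varphi,q\otimes\chi)$. On these, $\mathcal L$ acts as

$$K(p,q)=\partial p+\sqrt\nu\,q.$$

The spectrum of $KK^T=\partial\partial^T+\nu I$ lies in $[2,8]$. Hence that of $H=K^TK/8$ lies in $\{0\}\cup[\frac14,1]$.

Let $e_j=(\delta_{i_j},0)$, and perturb the image in the direction

$$v=KK^Tg,\qquad g=\delta_{i_1}+(-1)^M\delta_{i_M}.$$

Then $\|K^Tg\|\le4$ and $\|v\|^2\le128$. Without projections, the derivative of $u_k$ would be $y_k^0=(I-R_k(H))K^Tg$, whose norm is at most $8$. Let $\xi_j$ be the entry annihilated at step $k_j$. By superposition, the actual derivative is

$$y_k=y_k^0-\sum_{j:\,k_j\le k}\xi_j\,G_{k,k_j}(H)e_j,$$

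where

$$\xi_j=\langle e_j,y^0_{k_j}\rangle-\sum_{l<j}\gamma_{jl}\xi_l,\qquad\gamma_{jl}=\langle e_j,G_{k_j,k_l}(H)e_l\rangle.\tag{3.3}$$

We have $\langle e_1,K^Tg\rangle=1$ and $\|R_{k_1}(H)K^Tg\|\le4(3/4)^{k_1/2}$. Thus $\xi_1\ge1/2$ for large $N$.

*Step 2: The coefficients.* On $\ker K$, the operator $G_{k,l}(H)$ is the scalar

$$G_{k,l}(0)=\sum_{r=l}^k\prod_{s=l}^{r-1}\beta_s.$$

For large $N$ and $N/2\le l\le k\le N$, this lies in $[(k-l)/10,\ k-l+1]$, because $\prod_{N/2\le s\le N}\beta_s\to1/8$. On $(\ker K)^\perp$, the norm of $G_{k,l}(H)$ is at most $2$ by Lemma 3.1.

The $(p,p)$ block of the projection onto $\ker K$ is

$$I-\partial^T(\partial\partial^T+\nu I)^{-1}\partial=\nu(\nu I+\partial^T\partial)^{-1}=\nu\sum_{r\ge0}\frac{(S+S^{-1})^r}{(2+\nu)^{r+1}},$$

where $S$ is the shift. Its entries at distance $d$ from the diagonal are at least $2\cdot6^{-d-1}$. With $\tau_j=k_j-k_{j-1}\ge T$, we obtain

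$$\gamma_{j,j-1}\ge4c_0\tau_j-2\ge2c_0\tau_j,\qquad|\gamma_{jl}|\le2(k_j-k_l).\tag{3.4}$$

*Step 3: Growth.* We claim that the $\xi_j$ alternate in sign and that

$$|\xi_j|\ge c_0\tau_j|\xi_{j-1}|\ge10|\xi_{j-1}|.$$

Assume this for all indices below $j$. Then $\sum_{l\le r}|\xi_l|\le2|\xi_r|$ for $r<j$. With $\xi_0=0$, (3.3) and (3.4) give

$$
\begin{aligned}
|\xi_j+\gamma_{j,j-1}\xi_{j-1}|&\le8+2\sum_{l\le j-2}(\tau_{l+1}+\dots+\tau_j)|\xi_l|\\
&\le8+4\tau_j|\xi_{j-2}|+4\sum_{r=2}^{j-1}\tau_r|\xi_{r-1}|\\
&\le\Big(16+\frac{4\tau_j}{c_0T}+\frac8{c_0}\Big)|\xi_{j-1}|\\
&\le\frac{28\tau_j}{c_0T}|\xi_{j-1}|\le c_0\tau_j|\xi_{j-1}|.
\end{aligned}
$$

Since $\gamma_{j,j-1}\ge2c_0\tau_j$, the claim follows.

*Step 4: The output.* From $Jv=v-Ky_N$ we get

$$\langle v,Jv\rangle=\langle v,KR_N(H)K^Tg\rangle+\sum_{j=1}^M\xi_j\langle v,KG_{N,k_j}(H)e_j\rangle.$$

The first term is at most $128$. Lemma 3.1 gives $\|KG_{N,k_j}(H)\|\le\sqrt8$, so each inner product in the sum has modulus at most $32$. The last one equals

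$$\langle v,Ke_M\rangle=v_{i_M}-v_{i_M+1}=(-1)^M(3+\nu),$$

while $\xi_M$ has sign $(-1)^{M-1}$. Therefore

$$\langle v,Jv\rangle\le128+\big(\tfrac{32}9-5\big)|\xi_M|\le128-\tfrac12\,10^{M-1}.$$

For large $N$ this is less than $-2e^{\eta N}\|v\|^2$. Take $\zeta$ small, and then $b'=b+t\,v\otimes\varphi$ with $t>0$ small. This gives (3.2) on the strip with $c=\eta$. The inner product involves only rows $|i|\le N/3+1$, so locality transfers it to the grid. □

**Remark 3.1.** The images in the proof have entries bounded by an absolute multiple of $\lambda$, and so do all the vectors $b-\lambda\mathcal Lr_k$. After adding a constant to the images, Theorem 3.2 therefore also holds under any box constraint whose width exceeds a suitable absolute multiple of $\lambda$.

**Remark 3.2.** The amplification concerns small perturbations. Since $\|D_N(b)-b\|\le4\lambda\sqrt{mn}$ when $C=\mathbb E$, inequality (3.2) forces $b'-b$ to be exponentially small. The constant $c$ obtained here is very small, and $N_0$ is very large.

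## 4 Total Variation-Based Deblurring

In this section $C=\mathbb E$. For $L\ge2\|\mathcal A\|^2$ and $y_1=x_0$, the nested FISTA scheme of [3] is

$$x_k=D_N\Big(y_k-\tfrac2L\mathcal A^T(\mathcal Ay_k-b);\ \tfrac{2\lambda}L\Big),\qquad y_{k+1}=x_k+\beta_k(x_k-x_{k-1}).\tag{4.1}$$

Nested ISTA uses $y_{k+1}=x_k$ instead.

### 4.1 FISTA with a Fixed Inner Loop

**Theorem 4.1.** *Let $D_N$ be either the GP or the FGP denoiser.*

*(a) If $N=1$ and $\mathcal A$ is injective, the sequence $\{x_k\}$ in (4.1) converges.*

*(b) For every $N\ge2$ there are an image $b\in\mathbb R^{4\times1}$ and a symmetric positive definite $\mathcal A$ of norm one such that, with $\lambda=1$ and $L=2$, the sequence $\{x_k\}$ fails to converge for almost every $x_0$.*

Part (a) follows from known results. For (b), we show that $D_N$ has a nonsymmetric Jacobian, a property known to rule out an underlying regularizer [15]. We then use it to destabilize the momentum iteration. This follows the classical observation that a nonconservative force destabilizes an oscillator with two equal frequencies [13].

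For $v\in\mathbb R^{4\times1}$, put $f_i=(v_i-v_{i+1})/8$ and $\Omega=\{v:f_3\le-2\}$. Recursion (2.1) reads

$$\tilde p_k(i)=\tfrac34r_k(i)+\tfrac18\big(r_k(i-1)+r_k(i+1)\big)+f_i,\qquad i=1,2,3,$$

with $r_k(0)=r_k(4)=0$. Since $|r_k(2)|\le3$, for $v\in\Omega$ we have $p_k(3)=-1$ for all $k\ge1$. Thus on $\Omega$, $(p_N(1),p_N(2))=\Phi(f_1,f_2)$ for a continuous piecewise affine map $\Phi$.

**Lemma 4.1.** *For $N\ge2$ there is a point near which $\Phi$ is affine with a nonsymmetric matrix.*

**Proof:** Consider the points $(f_1,f_2)=(\frac34,0)$ and $(\frac12,0)$. We claim that the second coordinate always stays inside $(-1,1)$. We also claim that $\tilde p_k(1)>1$ exactly for $k\ge2$ at the first point, and exactly for $k\ge3$ at the second.

Indeed, the earlier values of $p_k(1)$ are $\frac34$ at the first point and $\frac12,\frac78$ at the second. As long as the claims hold, the second coordinate obeys (3.1) with $h=\frac14$ and the forcing $(r_k(1)+r_k(3))/8$. The moduli of these forcing terms sum to at most $\frac1{16}+\frac1{32}+\frac1{64}$. By Lemma 3.1, $|p_k(2)|<\frac14$, so $|r_k(2)|\le\frac34$. In the stated ranges of $k$ we get

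$$\tilde p_k(1)\ge\tfrac9{16}-\tfrac3{32}+\tfrac34>1\qquad\text{and}\qquad\tilde p_k(1)\ge\tfrac{21}{32}-\tfrac3{32}+\tfrac12>1,$$

respectively. The claims follow by induction.

Consequently $\partial\Phi_1/\partial f_2=0$ at the first point, and also at the second when $N\ge3$. Let $z_k$ and $y_k$ be the derivatives of $p_k(1)$ and $p_k(2)$ with respect to $f_1$. Then $y_k+z_k/6$ obeys (3.1) with $h=\frac14$ and the forcing $z_k/6$. The nonzero $z_k$ are $z_1=1$ at the first point, and $z_1=1$, $z_2=\frac74$ at the second. Hence $\partial\Phi_2/\partial f_1$ equals

$$\tfrac16G_{N,1}(\tfrac14)\qquad\text{and}\qquad\tfrac16\big(G_{N,1}(\tfrac14)+\tfrac74G_{N,2}(\tfrac14)\big),$$

respectively.

For GP, and for $N=2$, we have $G_{N,1}(\frac14)=(3/4)^{N-1}\ne0$. For FGP with $N\ge3$, the sequences $G_{\cdot,1}$ and $G_{\cdot,2}$ are independent solutions of a recursion that is invertible for $k\ge2$. They cannot both vanish at $N$, so one of the two displayed numbers is nonzero. □

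An unstable fixed point could still attract the iterates along its stable directions. The next lemma excludes this. Let $\mathcal U$ be the open set of nonreal $\mu$ with $|\mu|<1$ for which $z^2-2\mu z+\mu$ has a root of modulus greater than one.

**Lemma 4.2.** *Let $k_0\ge2$, and let $a_0,a_1$ be complex polynomials. Suppose that for uncountably many $\mu\in\mathcal U$ the solution of*

$$z_{k+1}=\mu\big((1+\beta_k)z_k-\beta_kz_{k-1}\big)\quad(k\ge k_0),\qquad(z_{k_0-1},z_{k_0})=(a_0(\mu),a_1(\mu)),\tag{4.2}$$

*tends to zero. Then $a_0\equiv a_1\equiv0$.*

**Proof:** Fix such a $\mu$. The roots of $z^2-2\mu z+\mu$ satisfy $|z_+|>1$ and $z_-=\mu/z_+$, so their moduli differ. Poincaré's theorem [10, Chapter 8] states that, when the coefficients converge and the limiting roots have distinct moduli, $z_{k+1}/z_k$ tends to one of these roots unless the solution is eventually zero. Here that root must be $z_-$.

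Write $\mu=\theta^2$ with $\operatorname{Im}\theta>0$. Since $|z_-|<|\theta|$, the sequence $w_k=z_k/\theta^k$ decays geometrically. It satisfies

$$\frac{w_{k+1}+\beta_kw_{k-1}}{1+\beta_k}=\theta w_k\qquad(k\ge k_0).$$

Let $\mathcal T$ be the tridiagonal operator on the left side, acting on $(w_k)_{k\ge k_0}$ with the term in $w_{k_0-1}$ omitted. It is bounded and self-adjoint on $\ell^2(\pi)$ for positive weights with

$$\frac{\pi_k}{1+\beta_k}=\frac{\pi_{k+1}\beta_{k+1}}{1+\beta_{k+1}}.$$

Since $\pi_{k+1}/\pi_k\to1$, we have $w\in\ell^2(\pi)$. Moreover $(\theta-\mathcal T)w=\sigma w_{k_0-1}\delta_{k_0}$, where $\sigma=\beta_{k_0}/(1+\beta_{k_0})>0$. Therefore

$$a_1(\theta^2)=\sigma\,\theta\,\mathcal M(\theta)\,a_0(\theta^2),\qquad\mathcal M(\theta)=\big((\theta-\mathcal T)^{-1}\delta_{k_0}\big)_{k_0}.$$

This holds for uncountably many $\theta$, hence on the whole upper half-plane. The vector $\delta_{k_0}$ is cyclic for $\mathcal T$, so its spectral measure has infinite support, and its Stieltjes transform $\mathcal M$ is not rational. Thus $a_0\equiv0$, and then $a_1\equiv0$. □

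**Proof of Theorem 4.1:** (a) As observed in [7], $D_1$ is a proximal map. Indeed, $I-D_1(\cdot\,;\lambda)$ is the gradient of the convex function

$$v\mapsto\max_{u\in\mathcal P}\{\lambda\langle\mathcal Lu,v\rangle-4\lambda^2\|u\|^2\},$$

and this gradient is nonexpansive. By Moreau's characterization [14], it is a proximal map, and so is its complement $D_1$. Hence (4.1) is exact FISTA for $\|\mathcal Ax-b\|^2$ plus a closed proper convex function. This sum is strongly convex, so the convergence of function values [2] implies convergence of the iterates.

(b) *Step 1: A planar map.* Let the columns of $U\in\mathbb R^{4\times2}$ be an orthonormal basis of the zero-sum vectors supported on $\{1,2,3\}$. Let the columns of $Z$ be the normalized indicators of $\{1,2,3\}$ and $\{4\}$. On $\Omega$, the vector $Z^T(v-D_Nv)$ is constant, and

$$U^T(v-D_Nv)=\phi(U^Tv),\qquad\phi(w)=Y\Phi(Y^Tw/8)+\text{const}.$$

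Here $Y$ is the invertible matrix formed by the first two columns of $U^T\partial$. By Lemma 4.1, $\phi$ is affine near some point $\hat w$, with a nonsymmetric matrix $J$. Let $\Gamma>0$ be a Lipschitz constant of $\phi$.

Choose $\rho>\Gamma+\|J\|$ and put $B=\rho I-(J+J^T)/2\succ\Gamma I$. As $\varepsilon\to0$,

$$(I-\varepsilon J)(I+\varepsilon B)^{-1}=(1-\varepsilon\rho)I-\tfrac\varepsilon2(J-J^T)+O(\varepsilon^2).$$

This matrix has an eigenvalue $\mu_0=1-\varepsilon\rho+i\varepsilon g+O(\varepsilon^2)$ with $g\ne0$ real. The corresponding roots are

$$\mu_0\pm\sqrt{\mu_0^2-\mu_0}=1\pm\sqrt\varepsilon\sqrt{-\rho+ig}+O(\varepsilon),$$

and $\sqrt{-\rho+ig}$ has nonzero real part. We may therefore fix $\varepsilon<\min\{1,1/\Gamma\}$ with $\mu_0\in\mathcal U$. We also fix $\kappa_0\in(0,1)$ such that $\kappa\mu_0\in\mathcal U$ for all $\kappa\in[\kappa_0,1]$.

The matrix $Q=\sqrt\varepsilon\,U+\sqrt{1-\varepsilon}\,Z$ has orthonormal columns. Choose $\hat v$ with $U^T\hat v=\hat w$ and with $f_3$ so negative that $\hat v+Q\xi\in\Omega$ whenever $\|\xi\|\le8+8/(\varepsilon\Gamma)$. Define

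$$\hat x=D_N(\hat v),\qquad\Psi(\xi)=Q^T\big(D_N(\hat v+Q\xi)-\hat x\big).$$

The map $\Psi$ is continuous and has finitely many affine pieces. Since $\|v-D_Nv\|\le2\sqrt3$, we have $\|\Psi(\xi)-\xi\|\le8$ everywhere. On the ball just described,

$$\Psi(\xi)-\xi=-\sqrt\varepsilon\big(\phi(\hat w+\sqrt\varepsilon\,\xi)-\phi(\hat w)\big),\qquad\|\Psi(\xi)-\xi\|\le\varepsilon\Gamma\|\xi\|.\tag{4.3}$$

*Step 2: The problem.* For $\kappa\in[\kappa_0,1]$, set

$$\Theta=\kappa(I+\varepsilon B)^{-1},\quad W=Q\Theta Q^T,\quad\mathcal A=(I-W)^{1/2},\quad b=\mathcal A^{-1}(\hat v-W\hat x).$$

Then $\mathcal A$ is positive definite with norm one, and (4.1) reads $x_k=D_N(\hat v+W(y_k-\hat x))$. The vectors $s_k=Q^T(x_k-\hat x)$ satisfy

$$s_{k+1}=\Psi\big(\Theta((1+\beta_k)s_k-\beta_ks_{k-1})\big).\tag{4.4}$$

We need two facts about this recursion.

First, $\Psi(\xi)=0$ implies $\|\xi\|\le8$, and then $\xi=0$ by (4.3). Hence, if $s_0\ne0$, then $s_1\ne0$ and $s_2\ne0$. Since $\beta_k>0$ for $k\ge2$, no two consecutive $s_k$ vanish.

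Second, the only possible limit of $s_k$ is $0$. Indeed, if $s=\Psi(\Theta s)$, then $\xi=\Theta s$ satisfies $(\Theta^{-1}-I)\xi=\Psi(\xi)-\xi$. Because $\Theta^{-1}-I\succ\varepsilon\Gamma I$, we get $\|\xi\|\le8/(\varepsilon\Gamma)$, and then $\xi=0$ by (4.3).

*Step 3: Nonconvergence.* Near $0$ we have $\Psi(\Theta s)=\kappa(I-\varepsilon J)(I+\varepsilon B)^{-1}s$. Let $z_k$ be the product of $s_k$ with a fixed left eigenvector for $\mu_0$. Since $\mu_0$ is nonreal, this identifies $\mathbb R^2$ with $\mathbb C$. If $s_k\to0$, then $z_k$ obeys (4.2) with $\mu=\kappa\mu_0$ from some $k_0\ge2$ on.

Fix $x_0$ with $s_0\ne0$, and suppose that $x_k$ converges for uncountably many $\kappa$. Uncountably many of these values share the same $k_0$, and use the same affine pieces of $\Psi$ in the first $k_0$ steps of (4.4). For these values, $z_{k_0-1}$ and $z_{k_0}$ are fixed polynomials in $\mu$. Lemma 4.2 makes both vanish, which contradicts the first fact.

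Thus, for every $x_0$ outside the plane $s_0=0$, convergence occurs for only countably many $\kappa$. The set of convergent pairs $(\kappa,x_0)$ is Borel. By Fubini's theorem, for almost every $\kappa$ the set of convergent $x_0$ has measure zero. □

### 4.2 ISTA with a Fixed Inner Loop

The instability above needs outer momentum. For large $N$, Theorem 3.2 gives a failure without it.

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, there are $b$ and a symmetric positive definite $\mathcal A$ with $\|\mathcal A\|=1$ and $\|\mathcal A-I\|\le e^{-cN}$ such that nested ISTA, with $L=2$ and the FGP denoiser, has a cycle of period two.*

**Proof:** Let $v,v'$ be the images in (3.2), and put $w=(v'-v)/\|v'-v\|$. Write the left side of (3.2) as $-\sigma\|v'-v\|^2$, so that $\sigma\ge e^{cN}$. Set

$$W=ww^T/\sigma,\qquad\mathcal A=(I-W)^{1/2},\qquad b=\mathcal A^{-1}(v'-WD_Nv).$$

The iteration is $x\mapsto D_N(v'+W(x-D_Nv))$. Since $W(D_Nv'-D_Nv)=v-v'$, it exchanges the distinct points $D_Nv$ and $D_Nv'$. □

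With the exact denoiser, the same iteration is a contraction with factor at most $e^{-cN}$.

## 5 Summary

On sufficiently large grids, accelerating the dual denoising method raises its worst-case Lipschitz constant from order $\sqrt N$ to exponential order. With either method as a cold-started inner loop, unconstrained FISTA converges for all injective operators only when $N=1$.

These are worst-case statements. We have not bounded the size of the outer oscillations from below, and we do not claim that our mechanism is the one at work in the experiment of [3]. It remains open whether Theorem 4.1(b) holds with a convolution blur. The growth of the FGP Lipschitz constant for a single column, or for a fixed grid as $N\to\infty$, is also open.

## A Appendix – Construction of the Contact Sequence

Let $\Lambda(z)=2J_1(z)/z$, where $J_1,J_2$ denote Bessel functions. We use the following classical facts [20]:

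- $\Lambda$ is the only solution of $y''+3y'/z+y=0$ that is bounded near $0$ and has $y(0)=1$;
- $\Lambda'(z)=-2J_2(z)/z$;
- $J_2$ is positive up to its first positive zero, and this zero is simple;
- $zJ_2(z)$ is unbounded below.

The next lemma is the linear case of the differential equation limit of Su, Boyd and Candès [18], with convergence of differences included.

**Lemma A.1.** *Fix $\omega>0$ and write $R_k=R_k(\omega^2/N^2)$ and $t=k/N$. As $N\to\infty$, the quantities $R_k$ and $N(R_k-R_{k-1})$ approach $\Lambda(\omega t)$ and $\omega\Lambda'(\omega t)$, uniformly for $0\le k\le N$. The quantity $N^2(R_{k+1}-2R_k+R_{k-1})$ approaches $\omega^2\Lambda''(\omega t)$, uniformly for $N/2\le k\le N$.*

**Proof:** Let $h=\omega^2/N^2$ and $\Delta_k=R_k-R_{k-1}$. Then

$$\Delta_{k+1}-\Delta_k=-(1-\beta_k+h\beta_k)\Delta_k-hR_k.\tag{A.1}$$

Since $|R_k|\le1$, we get $|\Delta_k|\le hk$, and the right side is $O(N^{-2})$. Thus the linear interpolants of $R_k$ and $N\Delta_k$ are uniformly bounded and uniformly Lipschitz in $t$. By (A.1) and $k(1-\beta_k)\to3$, every uniform subsequential limit has the form $(y,y')$, with $y(0)=1$ and $y''+3y'/t+\omega^2y=0$ on $(0,1]$. Hence $y(t)=\Lambda(\omega t)$. The last assertion follows from (A.1). □

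**Proof of Lemma 3.2:** For $b=\partial z$, recursion (2.1) without projections gives $p_k=(I-R_k(H_0))z$. We take $z$ to be a smooth profile plus narrow spikes. The profile determines when each coordinate peaks, and the spikes lift the selected peaks to height one. Throughout, $N$ is sufficiently large.

*Step 1: The spikes and the constant $d$.* Let $\psi=(8H_0)^7\delta_0/\binom{14}7$. This sequence is supported in $[-7,7]$, with $\psi(0)=1$ and $|\psi(i)|\le7/8$ for $i\ne0$. Its Fourier transform is nonnegative, has mean one, and is a constant multiple of $h^7$, where $h$ is the symbol of $H_0$. Lemma 3.1 therefore gives

$$\|R_k(H_0)\psi\|_\infty\le\min\{1,C_1k^{-7}\}$$

with $C_1$ absolute. Also, $R_k(H_0)\psi$ is supported in $[-k-7,k+7]$.

Fix $d\ge15$ such that $(2k+15)C_1k^{-7}\le1$ whenever $2k+14\ge d$. For sites $i_j$ spaced $d$ apart, at most $2k+15$ terms of the following sum are nonzero, and at most one is nonzero if $2k+14<d$. Hence, for all $i$ and all $k\ge1$,

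$$\sum_j\big|(R_k(H_0)\psi)(i-i_j)\big|\le\min\{1,\,17C_1k^{-6}\}.\tag{A.2}$$

*Step 2: The smooth profile.* Let $\omega_1$ be the first positive zero of $J_2$. Put $a(t)=\alpha(1-\Lambda(\omega_1t))$, with $\alpha>0$ chosen so that $a(1)=3/4$. Then $a$ increases strictly on $[0,1]$, $a'(1)=0$, and $a''(1)=-\gamma<0$.

Choose $\omega_2>0$ with $\omega_2^2\Lambda'(\omega_2)\ge120\gamma T$. For $l=1,2$, let $h_l=\omega_l^2/N^2$, and define $\theta_l\in(0,\pi)$ by $\frac12\sin^2(\theta_l/2)=h_l$. Then $N\theta_l\to\sqrt8\,\omega_l$. For $\rho\in[\frac1{40},\frac1{20}]$, let

$$z^0(i)=\alpha\cos\big(\theta_1(i+\tfrac12)\big)+\rho\sin\big(\theta_2(i+\tfrac12)\big).$$

Its free trajectory is

$$S_k(i)=\alpha(1-R_k(h_1))\cos\big(\theta_1(i+\tfrac12)\big)+\rho(1-R_k(h_2))\sin\big(\theta_2(i+\tfrac12)\big).$$

With $t=k/N$ and $x=i/N$, Lemma A.1 shows that this approaches

$$S(t,x)=a(t)\cos(\sqrt8\,\omega_1x)+\rho(1-\Lambda(\omega_2t))\sin(\sqrt8\,\omega_2x).$$

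The scaled differences corresponding to $S_t$, $S_{tt}$ and $S_{tx}$ also converge, uniformly for $t\in[\frac12,1]$, $|x|\le1$ and all $\rho$. At $(t,x)=(1,0)$ we have $S_t=0$, $S_{tt}=-\gamma$ and $S_{tx}\le-3\gamma T$.

Put $V_k(i)=N(S_k(i)-S_{k-1}(i))$. There are $\varepsilon\in(0,\frac14)$ and $c_1>0$, independent of $N$ and $\rho$, such that for $(1-\varepsilon)N\le k\le N$ and $|i|\le\varepsilon N$,

$$-\frac{2\gamma}N\le V_k(i)-V_{k-1}(i)<0,\qquad V_k(i+1)-V_k(i)\le-\frac{2\gamma T}N,\qquad\Big|\frac{\partial V_k(i)}{\partial\rho}\Big|\ge\frac{c_1}N.\tag{A.3}$$

The last bound uses $\Lambda'(\omega_2)\ne0$ and $|i+\frac12|\ge\frac12$.

Each $V_k(i)$ is affine in $\rho$. So the inequality $|V_k(i)|<N^{-4}$ excludes a set of $\rho$ of measure $O(N^{-3})$ for each of the $O(N^2)$ pairs in this region. We fix $\rho$ such that $|V_k(i)|\ge N^{-4}$ for all these pairs.

*Step 3: The peak times.* Let $\varepsilon_0=\min\{\frac1{200},\frac13(\frac34-a(1-\varepsilon/2))\}$. Choose $\varepsilon'\in(0,\varepsilon)$, independent of $N$, such that

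$$|S_k(i)-a(k/N)|\le\varepsilon_0\qquad(0\le k\le N,\ |i|\le\varepsilon'N).\tag{A.4}$$

For such $i$ and $k\le(1-\varepsilon/2)N$, we have $S_k(i)\le S_N(i)-\varepsilon_0$. Together with (A.3), this shows that $S_k(i)$ has a unique maximizer $k(i)\in((1-\varepsilon/2)N,N]$. It is the last $k\le N$ with $V_k(i)>0$, and

$$S_k(i)\le S_{k(i)}(i)-N^{-5}\qquad(k\ne k(i)).\tag{A.5}$$

If $k(i)<N$, then (A.3) gives $V_{k(i)+1-T}(i+1)\le V_{k(i)+1}(i)<0$. Hence $k(i+1)\le k(i)-T$.

Since $V_N(0)\to0$, (A.3) also shows that the largest $i_*$ in this window with $V_N(i_*)>0$ satisfies $|i_*|=o(N)$. Thus $k(i_*)=N$ and $k(i_*+1)<N$. The sites and times

$$M=\lfloor\varepsilon'N/(2d)\rfloor,\qquad i_j=i_*+d(M-j),\qquad k_j=k(i_j)$$

have the spacing required by the lemma, with $\eta=\varepsilon'/(3d)$.

*Step 4: Lifting the peaks.* Take $z=z^0+\sum_j\sigma_j\psi(\cdot-i_j)$. By (A.2), its free trajectory is

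$$p_k(i)=S_k(i)+\sum_j\sigma_j\psi(i-i_j)+E_k(i),\qquad|E_k(i)|\le\|\sigma\|_\infty\min\{1,17C_1k^{-6}\}.$$

The equations $p_{k_j}(i_j)=1$ form a linear system for $\sigma$, whose matrix is $I+O(N^{-6})$ in the $\ell_\infty$ operator norm. The system is therefore invertible, and (A.4) gives $\sigma_j\in[0.24,0.26]$.

We check that all other values lie in $(-1,1)$. Fix $t_0>0$ with $a(t_0)\le0.09$. For $k\le t_0N$ we have $|S_k(i)|\le0.2$ for all $i$, so $|p_k(i)|\le0.2+0.26+0.26<1$. For $k>t_0N$ we have $E_k(i)=O(N^{-6})$, and there are three cases.

- Outside the supports of the spikes, $|p_k(i)|\le0.75+0.1+o(1)<1$.
- Inside a support but away from its center, (A.4) gives $|p_k(i)|\le0.755+\frac78(0.26)+o(1)<1$.
- At a center $i_j$, we have $p_k(i_j)=1+S_k(i_j)-S_{k_j}(i_j)+O(N^{-6})$. For $k\ne k_j$, this lies in $(-1,1)$ by (A.4) and (A.5).

*Step 5: Activating the contacts.* Consider (2.1) with the projection replaced by the subtraction of $\zeta$ at each $(k_j,i_j)$. The values $\tilde p_k(i)$ are then affine in $(\sigma,\zeta)$, and only finitely many of them depend on these parameters.

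By the invertibility in Step 4, there is an affine function $\sigma(\zeta)$, equal at $\zeta=0$ to the solution found there, for which $\tilde p_{k_j}(i_j)=1+\zeta$ for all $j$. For small $\zeta>0$, all other values remain in $(-1,1)$. The subtraction then coincides with the projection onto $[-1,1]$. So this sequence is the FGP run for $b=\partial z$. □
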